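\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Sticky walls and the limits of Wasserstein stability in mean-field crowd dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aurell and Djehiche model pedestrians by sticky reflected SDEs of mean-field type, and prove well-posedness and propagation of chaos in total variation. This paper studies how far their theory extends to the Wasserstein distances $W_p$. Take any bounded $C^2$ domain, any initial law that charges the interior, and $1\le p\le2$. We show that a drift of size $\delta$ can move the path law by $\delta^{1/p}$, up to a logarithmic factor, in $W_p$ for the uniform norm. This matches the trivial upper bound, whereas for a convex reflecting wall the displacement is $O(\delta)$. Sticky paths satisfy neither a Talagrand inequality of order $p>1$ nor a Poincar\'e inequality in this norm. For every $p>1$, a bounded drift that is $W_p$-Lipschitz in the law of the past can have two solutions. For nonatomic initial laws, we give a smooth interaction whose rate of chaos on path space is $N^{-1}$ in total variation but $N^{-1/2+o(1)}$ in $W_2$. On an interval, with bounded drifts that depend on the law only through its current marginal, $W_p$-Lipschitz continuity guarantees well-posedness exactly when $p<\infty$.
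\end{abstract}

\section{Introduction}

In the crowd model of Aurell and Djehiche \cite{AD}, a pedestrian who reaches a wall spends a positive amount of time there and may walk along it. The wall acts through a bounded drift instead of the singular push of a reflection, and in this sense the paths are smoother than reflected paths. The analysis in \cite{AD} is carried out in total variation, while mean-field equations with reflection are usually treated in Wasserstein distances. On a bounded domain, $W_p$ is at most a constant times the $p$-th root of the total variation distance. For $p>1$ this is too weak to give uniqueness for $W_p$-Lipschitz interactions, or to transfer sharp convergence rates. One might hope that a good coupling of sticky paths removes the loss. We show that no such coupling exists, and that the boundedness of the wall's push is the obstruction.

\subsection{Wasserstein stability at reflecting walls}

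Two normally reflected processes in a convex domain, with the same starting point, the same Brownian motion and drifts $\beta,\beta'$, satisfy
\begin{equation}\label{eq:reflect}
\sup_{s\le t}|X_s-X'_s|\le\int_0^t|\beta_s-\beta'_s|\,ds,
\end{equation}
see \cite{Tanaka,PS}. Estimates of this kind go back, in the mean-field setting, to Sznitman \cite{Sznitman}. By Gr\"onwall's lemma, \eqref{eq:reflect} gives uniqueness for drifts that are Lipschitz in the path and $W_p$-Lipschitz in its law, for every $p\in[1,\infty]$. It also gives Talagrand's quadratic transport inequality on path space, as Pal and Sarantsev \cite{PS} showed with the Girsanov method of \cite{DGW}. Reflecting diffusions on manifolds, including non-convex boundaries, are treated in \cite{Wang09,CTT}. In the whole space, Lacker \cite{Lacker23} combined transport and entropy inequalities to improve the rate of chaos in $W_2$ from $N^{-1/2}$ to $N^{-1}$ for Lipschitz pair interactions.

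\subsection{Earlier work on sticky diffusions}

The sticky equation on the half-line has no strong solution \cite{EP}, see also \cite{Bass}, so the argument behind \eqref{eq:reflect} is not available. Nonlinear sticky diffusions have nevertheless been constructed in \cite{GM,AD,DEGS}. The approach of \cite{AD} is to apply a Girsanov transformation to the process of Grothaus and Vo{\ss}hall \cite{GV}, and to obtain propagation of chaos from \cite{Lacker18}.

Poincar\'e and logarithmic Sobolev inequalities are known for the invariant measures of sticky diffusions, see \cite{Bormann,Wang25} and the references there. The closest negative result that we know of is due to Casteras, Monsaingeon and Santambrogio \cite{CMS}, who observe that the entropy relative to the invariant measure fails to be displacement semiconvex in a ball. These results concern measures on the domain. We are not aware of earlier lower bounds for the transport of sticky paths. Non-uniqueness for a McKean--Vlasov equation with $W_p$-Lipschitz dependence on the law was recently obtained in \cite{BNP}. There the law enters a degenerate H\"older diffusion coefficient. In our examples it enters only a bounded drift.

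\subsection{Synopsis}

Let $\PP$ be the law of sticky Brownian motion with boundary diffusion in a bounded $C^2$ domain, with an initial law that charges the interior. Let $\PP^\beta$ be the law with an added drift $\beta$, and let $W_{p,T}$ be the Wasserstein distance for the uniform norm on $[0,T]$. For an explicit bounded vector field $v$, which is linear when the domain is a ball centred at the origin, we prove that
\begin{equation}\label{eq:intro}
\frac{c\,\delta}{\log^6(1/\delta)}\le W_{p,T}(\PP^{\delta v},\PP)^p\le C\delta,\qquad 1\le p\le2,
\end{equation}
for small $\delta>0$. The lower bound covers all couplings, adapted or not. It is a case of Theorem~\ref{thm:main}, which applies to any small perturbation that changes the probability of reaching the wall at first order.

The proof uses a Hausdorff content, with gauge $x\log(A/x)$, of the set of times spent at the wall. A sticky path rarely makes a brief visit to the wall between two long excursions. For this reason an optimal cover of its contact times has few intervals. If the path is displaced by $r$, the contacts created between those intervals can be covered by a few more intervals of length $r^2$. The content is therefore a nonconstant functional whose increments between typical paths are essentially \emph{quadratic} in the distance. The phenomenon is akin to Whitney's nonconstant function with vanishing gradient along a fractal arc \cite{Whitney}.

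\subsection{Paper contribution and outline}

The main contribution is the lower bound in \eqref{eq:intro}. It sets limits on both the well-posedness theorem and the particle approximation of \cite{AD}.

The fixed-point argument of \cite{AD} is stated for drifts depending on the current marginal, but it works equally well for drifts depending on the law of the past. In that larger class, $W_p$-Lipschitz continuity of a bounded drift guarantees uniqueness only for $p=1$, in every bounded $C^2$ domain (Theorem~\ref{thm:history}). In the original class we find the threshold on an interval: every $p<\infty$ is admissible and $p=\infty$ is not (Theorem~\ref{thm:marginal}). For a smooth interaction satisfying the assumptions of \cite{AD}, a tagged pedestrian converges in $W_{p,T}$ at the rate $N^{-1/p+o(1)}$ for $1\le p\le2$ (Theorem~\ref{thm:chaos}).

Section~\ref{sec:prel} fixes the setting, and Section~\ref{sec:lower} proves the lower bound. The consequences for mean-field equations and particle systems are in Section~\ref{sec:mf}. Section~\ref{sec:corridor} treats the interval.

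\section{Preliminaries}\label{sec:prel}

Let $\DD\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^2$ boundary $\Gamma$. We fix a horizon $T>0$, a stickiness $\gamma>0$ and an initial law $\lambda$ on $\bar\DD$. The positive constants $c,C$ may change from line to line. The Lebesgue measure of a set of times $Z$ is written $|Z|$.

\subsection{The coordinate process and probability metrics}

Let $X$ be the coordinate process on $\Omega:=C([0,T];\bar\DD)$. Put $\FF_t:=\sigma(X_s;s\le t)$, $|\omega|_t:=\sup_{s\le t}|\omega_s|$ and $\tau:=\inf\{s:X_s\in\Gamma\}$. Stochastic calculus refers to the usual augmentation of the filtration. For $\QQ,\QQ'\in\mathcal P(\Omega)$ and $p\in[1,\infty]$, define
\[
W_{p,t}(\QQ,\QQ'):=\inf_\Pi\big\||\omega-\omega'|_t\big\|_{L^p(\Pi)},\qquad
D_t(\QQ,\QQ'):=2\sup_{G\in\FF_t}|\QQ(G)-\QQ'(G)|,
\]
where $\Pi$ runs over all couplings. The corresponding distances on $\mathcal P(\bar\DD)$ are $W_p$ and $d_{TV}$, and $\QQ(t)$ is the law of $X_t$ under $\QQ$. Relative entropy on $\FF_t$ is denoted by $H_t$. Boundedness of $\DD$ and Pinsker's inequality give, for $p<\infty$,
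\begin{equation}\label{eq:trivial}
W_{p,t}(\QQ,\QQ')^p\le CD_t(\QQ,\QQ'),\qquad D_t(\QQ,\QQ')^2\le2H_t(\QQ|\QQ').
\end{equation}
We also need a localized form of the last bound. Let $f$ be $\FF_t$-measurable with values in $[0,1]$, and let $H:=H_t(\QQ|\QQ')<\infty$. Then
\begin{equation}\label{eq:hellinger}
\Big|\int f\,d\QQ-\int f\,d\QQ'\Big|\le H+2\sqrt{H\,\QQ'(f>0)}.
\end{equation}
Indeed, the density $L$ of $\QQ$ on $\FF_t$ satisfies $|L-1|\le(\sqrt L-1)^2+2|\sqrt L-1|$ and $\int(\sqrt L-1)^2d\QQ'\le H$.

\subsection{Sticky reflected SDEs with boundary diffusion}

Let $n$, $\pi$ and $\kappa$ be the outward normal, the tangential projection and the mean curvature of $\Gamma$. As in \cite{AD,GV}, $\PP$ is the law of the unique weak solution of
\begin{equation}\label{eq:sde}
dX_t=a(X_t)dt+\sigma(X_t)dB_t,\qquad X_0\sim\lambda,
\end{equation}
where $a:=-\frac12 1_\Gamma(\gamma^{-1}+\kappa)n$ and $\sigma:=1_\DD\,\mathrm{Id}+1_\Gamma\pi$. Expectation under $\PP$ is denoted by $E$. The martingale part of $X$ is $M:=\int\sigma(X)dB$. For a bounded progressively measurable $\beta$, put
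\[
L^\beta_t:=\mathcal E_t\Big(\int_0^\cdot\beta_s\cdot dM_s\Big),\qquad \PP^\beta:=L^\beta_T\,\PP,
\]
where $\mathcal E$ is the stochastic exponential. Since $\sigma^2=\sigma$, this change of measure adds the drift $\sigma(X)\beta$ to \eqref{eq:sde}. If $|\beta_s-\beta'_s|\le\ell(s)$ with $\ell$ deterministic, then
\begin{equation}\label{eq:entropy}
H_t(\PP^\beta|\PP^{\beta'})\le\frac12\int_0^t\ell(s)^2ds.
\end{equation}
If $|\beta|\le\delta\le1$ on $[0,t]$, two applications of It\^o's isometry give
\begin{equation}\label{eq:expansion}
\Big\|L^\beta_t-1-\int_0^t\beta_s\cdot dM_s\Big\|_{L^2(\PP)}\le C\delta^2.
\end{equation}

\subsection{A drift that delays the first contact}

Let $\mathbf P_x$ and $\mathbf E_x$ refer to ordinary Brownian motion started at $x\in\DD$, and put
\[
\psi(x):=\mathbf E_x[\tau],\qquad v:=\nabla\psi,\qquad
\Xi(x,h):=\mathbf E_x\big[(\psi(x)-\tau)1_{\{\tau\le h\}}\big].
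\]
The function $\psi$ solves $\frac12\Delta\psi=-1$ in $\DD$ and vanishes on $\Gamma$. By elliptic regularity \cite{GT}, $v$ is continuous on $\bar\DD$, and it is Lipschitz if $\Gamma$ is $C^3$. In a ball centred at the origin, $v(x)=-2x/d$.

\begin{lemma}\label{lem:response}
We have $\Xi(x,h)>0$ for $x\in\DD$ and $h>0$. For each compact $K\subset\DD$ there is $C$ such that $\Xi(x,h)\ge e^{-C/h}$ for all $x\in K$ and all small $h$. Moreover, for $0\le s<t\le T$,
\begin{equation}\label{eq:response}
E\Big[1_{\{\tau>t\}}\int_s^tv(X_u)\cdot dM_u\Big]=E\big[1_{\{\tau>s\}}\Xi(X_s,t-s)\big].
\end{equation}
\end{lemma}

\begin{proof}
The number $\Xi(x,h)$ is the covariance of $\tau$ and $1_{\{\tau>h\}}$. It is positive because $0<\mathbf P_x(\tau>h)<1$. The lower bound follows from
\[
\Xi(x,h)\ge(\psi(x)-h)\,\mathbf P_x(|X_h-x|>\operatorname{diam}\DD),\qquad h\le\psi(x).
\]
Under $\mathbf P_x$, the martingale $I_u:=\int_0^{u\wedge\tau}v(X)\cdot dX$ is centred, and $I_\tau=\tau-\psi(x)$ by It\^o's formula. Hence $\mathbf E_x[1_{\{\tau>h\}}I_h]=-\mathbf E_x[1_{\{\tau\le h\}}I_\tau]=\Xi(x,h)$. Under $\PP$, the process $X$ is a Brownian motion until $\tau$. Conditioning on $\FF_s$ gives \eqref{eq:response}.
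\end{proof}

\section{The cost of transporting sticky paths}\label{sec:lower}

Fix $t\in(0,T]$. Up to and including Theorem~\ref{thm:main}, all constants depend only on $\DD$, $\gamma$ and $T$. The \emph{contact set} of a path is
\[
Z(\omega):=\{s\in[0,t]:\omega_s\in\Gamma\}.
\]

\subsection{Behavior of a path near the wall}

The signed distance to $\Gamma$ is $C^2$ near $\Gamma$ \cite[Lemma 14.16]{GT}. Truncating it gives $r_0\in(0,1]$ and a $1$-Lipschitz function $\rho\in C^2(\mathbb R^d)$ which, on $\bar\DD$, equals $\operatorname{dist}(\cdot,\Gamma)$ where this distance is at most $r_0$ and exceeds $r_0$ elsewhere. We take $r_0$ so small that each point of $\Gamma$ has an exterior tangent ball of radius $r_0$. The process $Y:=\rho(X)\ge0$ satisfies
\begin{equation}\label{eq:Y}
dY_s=\alpha_sds+\nabla\rho(X_s)\cdot dM_s,\qquad|\alpha|\le C,
\end{equation}
and $d\langle Y\rangle_s=ds$ on $\{0<Y_s<r_0\}$. The bound on $\alpha$ is what separates a sticky wall from a reflecting one.

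\begin{lemma}\label{lem:wall}
Let $S$ be a stopping time, $h>0$ and $0<r\le r_0$. Let $U$ be the number of passages of $Y$ from $0$ to $r$ during $I:=[S,(S+h)\wedge t]$, and let $O:=\int_I1_{\{0<Y_s<r\}}ds$. On $\{S\le t,\ X_S\in\Gamma\}$,
\[
E[U|\FF_S]\le Ch/r,\qquad E[O|\FF_S]\le Crh.
\]
\end{lemma}

\begin{proof}
Let $\eta$ be the predictable process that switches to $1$ when $Y$ hits $0$ and to $0$ when $Y$ hits $r$. An unfinished passage contributes a nonnegative amount to $\int_I\eta\,dY$, so $rU\le\int_I\eta\,dY$. The first bound follows from \eqref{eq:Y}.

For the second, apply It\^o's formula to $f(y):=r^2-((r-y)^+)^2$. On $[0,\infty)$ we have $f\ge f(0)=0$, $0\le f'\le2r$ and $f''=-2\cdot1_{\{y<r\}}$. Thus $0\le Crh-E[O|\FF_S]$.
\end{proof}

\begin{lemma}\label{lem:stay}
For $0<h\le t/2$, we have $\PP(\tau\le t,\ |Z|<h/2)\le Ct^{-d/2}\sqrt h$.
\end{lemma}

\begin{proof}
On $\{\tau\le t-h\}$, use Lemma~\ref{lem:wall} with $S=\tau$ and $r=\sqrt h\wedge r_0$. The time spent off the wall during $[\tau,\tau+h]$ is at most $O+hU$, whose conditional mean is at most $Ch^{3/2}$. It therefore exceeds $h/2$ with probability at most $C\sqrt h$.

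On $\{\tau>t-h\}$, the variable $X_{t-h}$ has a subprobability density bounded by $(\pi t)^{-d/2}$. Consequently,
\[
\PP(t-h<\tau\le t)\le Ct^{-d/2}\int_\DD e^{-c\operatorname{dist}(x,\Gamma)^2/h}dx\le Ct^{-d/2}\sqrt h.\qedhere
\]
\end{proof}

Now fix $\eps\in(0,1/2]$ and put
\[
A:=6(T+1),\qquad\Lambda:=\log(A/\eps).
\]
An \emph{excursion} is an open interval that is disjoint from $Z$ and has both endpoints in $Z$. It is \emph{$s$-long} if its length exceeds $s$. Let $\mathcal N_s$ be the number of $s$-long excursions that are followed by another $s$-long excursion at distance at most $4\Lambda s$.

\begin{lemma}\label{lem:good}
There is $G\in\FF_t$ with $\PP(G^c)\le\eps$ on which the following hold.
\begin{itemize}
\item[(a)] $\mathcal N_s\le C\Lambda^2$ for all $s=2^i\eps$ with integer $i\ge-1$.
\item[(b)] For all $r=2^i\sqrt\eps\le r_0$ with integer $i\ge0$, and all intervals $J\subset[0,t]\setminus Z$, the set $\{s\in J:Y_s\le r\}$ can be covered by $C\Lambda$ intervals of length $r^2$.
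\end{itemize}
\end{lemma}

\begin{proof}
(a) Only $s\le T$ matters. Put $r:=\sqrt s\wedge r_0$. During the first $s$ time units of an $s$-long excursion, $Y$ either reaches $r$ or stays in $(0,r)$. Apply Lemma~\ref{lem:wall} with $h+s$ in place of $h$. On $\{S\le t,\ X_S\in\Gamma\}$ we obtain
\begin{equation}\label{eq:long}
\begin{aligned}
&E\big[\#\{s\text{-long excursions starting in }[S,S+h]\}\,\big|\,\FF_S\big]\\
&\qquad\le E[U+O/s\,|\,\FF_S]\le C(h+s)/\sqrt s.
\end{aligned}
\end{equation}
Let $R_i$ be the right endpoint of the $i$-th $s$-long excursion, with $R_i=\infty$ if there is none. These are stopping times, and $X_{R_i}\in\Gamma$ when $R_i<\infty$. Let $B_i\in\FF_{R_{i+1}}$ be the event that the next $s$-long excursion exists and starts by time $R_i+4\Lambda s$. Then $\mathcal N_s=\sum_i1_{B_i}$. By \eqref{eq:long},
\[
\PP(B_i|\FF_{R_i})\le C\Lambda\sqrt s\,1_{\{R_i<\infty\}}.
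\]
Summing over $i$ and using \eqref{eq:long} with $h=T$, we get for every $j$
\[
E\Big[\sum_{i\ge j}1_{B_i}\,\Big|\,\FF_{R_j}\Big]\le C\Lambda\sqrt s\,(1+C/\sqrt s)\le C_1\Lambda.
\]
We now use Khas'minskii's argument. With $l:=\lceil2C_1\Lambda\rceil$, the conditional probability that at least $l$ of the events $B_i$, $i\ge j$, occur is at most $1/2$. Restarting at $R_{i+1}$ whenever $B_i$ completes a block of $l$ occurrences gives $\PP(\mathcal N_s\ge kl)\le2^{-k}$. There are at most $C\Lambda$ relevant values of $s$. Taking $k$ to be a large multiple of $\Lambda$ proves (a) outside a set of probability $\eps/2$.

(b) Let $S$ be a stopping time. On $\{S+r^2\le t,\ Y_S\le r\}$ there is an open ball of radius $r$ outside $\bar\DD$ whose centre is within $2r$ of $X_S$. While $X$ stays in $\DD$, its increments are those of $B$. Hence $X$ meets $\Gamma$ during $[S,S+r^2]$ with conditional probability at least some $c_0>0$.

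For $u\in\eps\mathbb Z\cap[0,t]$, define
\begin{gather*}
\tau_u:=\inf(Z\cap[u,t]),\qquad S_1:=\inf\{s\in[u,t]:Y_s\le r\},\\
S_{i+1}:=\inf\{s\in[S_i+r^2,t]:Y_s\le r\},
\end{gather*}
with $\inf\emptyset=\infty$. Then $\PP(S_{k+1}<\tau_u)\le(1-c_0)^k$. Off this event, the intervals $[S_i,S_i+r^2]$, $i\le k$, cover all $s\in[u,\tau_u)\cap[0,t]$ with $Y_s\le r$. There are at most $C\Lambda/\eps$ pairs $(u,r)$. If $k$ is a large multiple of $\Lambda$, the covering holds for all of them outside a set of probability $\eps/2$. Finally, an interval $J$ disjoint from $Z$ is contained in some $[u,\tau_u)$, apart from an initial piece of length at most $\eps\le r^2$.
\end{proof}

\subsection{The content of the contact set}

Put $\phi(x):=x\log(A/x)$. On $[\eps,2T+2]$ this function is strictly increasing, and it satisfies $x\le\phi(x)\le\Lambda x$ and $\phi'\le\Lambda$.

\begin{definition}
The \emph{content} of $\omega\in\Omega$ is
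\[
\CC(\omega):=\min\Big\{\sum_{j=1}^m\phi(|I_j|+\eps)\ :\ m\ge0,\ Z(\omega)\subset I_1\cup\dots\cup I_m\Big\},
\]
where the $I_j\subset[0,t]$ are closed, possibly degenerate, intervals.
\end{definition}

Each interval costs at least $\phi(\eps)$, so the minimum is attained by compactness. The content is upper semicontinuous for $|\cdot|_t$, hence $\FF_t$-measurable. It vanishes on $\{\tau>t\}$, and $|Z|\le\CC\le\phi(T+1)$.

\begin{proposition}\label{prop:content}
For every $\omega\in G$ and every $\omega'\in\Omega$,
\[
\CC(\omega')\le\CC(\omega)+C\Lambda^6\big(|\omega-\omega'|_t^2+\eps\big).
\]
\end{proposition}

\begin{proof}
Let $I_1,\dots,I_m$ be an optimal cover of $Z(\omega)$. All endpoints belong to $Z(\omega)$, since otherwise an interval could be shortened or removed.

\emph{Step 1: the intervals are separated.} Take two of them, with lengths $x-\eps\le y-\eps$ and at distance $g\ge0$. Replacing them by their convex hull cannot lower the cost, so
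\[
\phi(x)+\phi(y)\le\phi(x+y)+\Lambda(g-\eps)^+.
\]
On the other hand,
\[
\phi(x)+\phi(y)-\phi(x+y)=x\log(1+y/x)+y\log(1+x/y)\ge2x\log2\ge x.
\]
Thus $g\ge\eps+x/\Lambda$. Number the intervals from left to right. The gap between $I_j$ and $I_{j+1}$ is an excursion, and its length $g_j$ satisfies
\begin{equation}\label{eq:gaps}
g_j>\eps,\qquad\min\{|I_j|,|I_{j+1}|\}\le\Lambda g_j.
\end{equation}

\emph{Step 2: $m\le C\Lambda^4$.} For $1<j<m-1$, let $j^*\in\{j-1,j+1\}$ be the index of the gap on the other side of the shorter of $I_j$ and $I_{j+1}$, breaking ties to the left. Call $j$ \emph{terminal} if $j\in\{1,m-1\}$ or $g_{j^*}\ge g_j/2$. A move from a nonterminal $j$ to $j^*$ at least halves the gap. All gaps have lengths in $(\eps,T]$, so such moves reach a terminal index in at most $2\Lambda$ steps. Hence
\[
m-1\le(4\Lambda+1)\,\#\{\text{terminal indices}\}.
\]
For a terminal $j\notin\{1,m-1\}$, choose $s=2^i\eps\in[g_j/4,g_j/2)$. By \eqref{eq:gaps}, $i\ge-1$, and the gaps $j$ and $j^*$ are $s$-long excursions at distance at most $\Lambda g_j\le4\Lambda s$. The earlier of the two is counted by $\mathcal N_s$, and it arises in this way from at most two indices $j$. By Lemma~\ref{lem:good}(a), the number of terminal indices is at most $2+2\sum_s\mathcal N_s\le C\Lambda^3$.

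\emph{Step 3: a cover of $Z(\omega')$.} Let $r$ be the smallest number of the form $2^i\sqrt\eps$, $i\ge0$, with $r\ge|\omega-\omega'|_t$. Then $r^2\le4|\omega-\omega'|_t^2+\eps$. If $r>r_0$, the claim follows from the boundedness of $\CC$. Otherwise we use
\[
Z(\omega')\subset\{s\le t:\rho(\omega_s)\le r\}.
\]
The complement of $\bigcup_jI_j$ in $[0,t]$ consists of at most $m+1$ intervals disjoint from $Z(\omega)$. By Lemma~\ref{lem:good}(b), adding $C\Lambda(m+1)$ intervals of length at most $r^2$ to $I_1,\dots,I_m$ gives a cover of $Z(\omega')$. Each added interval costs at most $\phi(2r^2)\le2\Lambda r^2$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:main}
There is $c>0$, depending only on $\DD$, $\gamma$ and $T$, with the following property. Let $t\in(0,T]$, $p\in[1,2]$ and $\QQ\in\mathcal P(\Omega)$, and put
\[
H:=H_t(\QQ|\PP),\qquad\Delta:=|\QQ(\tau\le t)-\PP(\tau\le t)|.
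\]
If $0<6H\le\Delta$, then
\[
W_{p,t}(\QQ,\PP)^p\ge\frac{c\,\Theta}{\log^6(2+1/\Theta)},\qquad\text{where }\Theta:=\frac{t^d\Delta^5}{H^2}.
\]
\end{theorem}

The right-hand side increases with $\Theta$. For a perturbation of size $\delta$ one typically has $H\asymp\delta^2$ and $\Delta\asymp\delta$, so that $\Theta\asymp\delta$.

\begin{proof}
For $0<h\le t/2$, let
\begin{equation}\label{eq:F}
F:=\min\{1,2\CC/h\}.
\end{equation}
The function $1_{\{\tau\le t\}}-F$ takes values in $[0,1]$ and vanishes off the event in Lemma~\ref{lem:stay}. By \eqref{eq:hellinger},
\[
\Delta\le\Big|\int F\,d\QQ-\int F\,d\PP\Big|+H+C\sqrt H\,t^{-d/4}h^{1/4}.
\]
By \eqref{eq:hellinger} again, $\QQ(G^c)\le2\eps+2H$. On $G\times G$, Proposition~\ref{prop:content} applies in both directions, and $|\omega-\omega'|_t^2\le C|\omega-\omega'|_t^p$. Integrating against a coupling and taking the infimum, we get
\[
\Delta\le\frac{C\Lambda^6}{h}\big(W_{p,t}(\QQ,\PP)^p+\eps\big)+3H+C\sqrt H\,t^{-d/4}h^{1/4},
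\]
where an additive $3\eps$ has been absorbed in the first term.

Choose $h:=c_1t^d\Delta^4/H^2$. Pinsker's inequality gives $\Delta^4/H^2\le1/4$. For small $c_1$ we therefore have $h\le t/2$, and the last term above is at most $\Delta/4$. Since $3H\le\Delta/2$,
\[
W_{p,t}(\QQ,\PP)^p+\eps\ge c_2\Theta/\Lambda^6.
\]
Finally, take $\eps:=c_3\Theta^2$. We have $\Theta\le T^d/4$ and $\eps\Lambda^6\le C\sqrt\eps$. For small $c_3$ it follows that $\eps\le1/2$ and $\eps\le c_2\Theta/(2\Lambda^6)$. As $\Lambda\le C\log(2+1/\Theta)$, the proof is complete.
\end{proof}

For a Lipschitz function $f$ on $(\Omega,|\cdot|_T)$, write $|\nabla f|(\omega):=\limsup_{\omega'\to\omega}|f(\omega')-f(\omega)|/|\omega'-\omega|_T$.

\begin{corollary}\label{cor:sharp}
Assume that $\lambda(\DD)>0$.
\begin{itemize}
\item[(i)] The two-sided estimate \eqref{eq:intro} holds for all small $\delta>0$.
\item[(ii)] Talagrand's inequality $W_{p,T}(\cdot,\PP)^2\le CH_T(\cdot|\PP)$ holds for $p=1$ and fails, whatever the constant, for every $p>1$.
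\item[(iii)] There are Lipschitz functions $f_k:\Omega\to[0,1]$ with $f_k\to1_{\{\tau\le T\}}$ in $L^2(\PP)$ and $E[|\nabla f_k|^2]\to0$. In particular, no Poincar\'e inequality $\operatorname{Var}_\PP(f)\le CE[|\nabla f|^2]$ holds.
\end{itemize}
\end{corollary}

\begin{proof}
By \eqref{eq:entropy}, $H_T(\PP^{\delta v}|\PP)\le C\delta^2$. By \eqref{eq:expansion} and Lemma~\ref{lem:response},
\begin{equation}\label{eq:Xi0}
\PP^{\delta v}(\tau>T)-\PP(\tau>T)=\delta\,\Xi_0+O(\delta^2),\qquad\Xi_0:=\int_\DD\Xi(x,T)\lambda(dx)>0.
\end{equation}
Theorem~\ref{thm:main} and \eqref{eq:trivial} give (i). Part (ii) follows from (i), \eqref{eq:trivial} and the monotonicity of $W_{p,T}$ in $p$.

For (iii), take $t=T$ and $h=\eps^{1/4}$ in \eqref{eq:F}. With $K:=C\Lambda^6/h$, Proposition~\ref{prop:content} gives $F(\omega')\le F(\omega)+K(|\omega-\omega'|_T^2+\eps)$ for $\omega\in G$. Define
\[
f(\omega):=\sup_{\omega'\in\Omega}\big\{F(\omega')-2K|\omega-\omega'|_T^2\big\}.
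\]
The functions inside the supremum are $CK$-Lipschitz in $\omega$, hence so is $f$, and $F\le f\le1$. Let $\omega\in G$. Then $f(\omega)\le F(\omega)+K\eps$, and every $\omega'$ with $|\omega-\omega'|_T^2\ge2\eps$ misses the supremum by at least $K\eps$. Such $\omega'$ can be discarded in a neighbourhood of $\omega$, so $|\nabla f|(\omega)\le4K\sqrt{2\eps}$. Since $\PP(G^c)\le\eps$,
\[
E[|\nabla f|^2]\le CK^2\eps\le C\Lambda^{12}\sqrt\eps.
\]
Let $\eps\to0$. By Lemma~\ref{lem:stay}, $f\to1_{\{\tau\le T\}}$ in $L^2(\PP)$. The limit has positive variance because $\lambda(\DD)>0$.
\end{proof}

\section{Sticky reflected SDEs of mean-field type}\label{sec:mf}

\subsection{Existence and uniqueness}

A \emph{mean-field drift} is a bounded map $\beta:[0,T]\times\Omega\times\mathcal P(\Omega)\to\mathbb R^d$ such that $\beta(\cdot,\cdot,\QQ)$ is progressively measurable for each $\QQ$. Following \cite{AD}, a weak solution of
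\begin{equation}\label{eq:mf}
dX_t=\big(a(X_t)+\sigma(X_t)\beta(t,X_\cdot,\QQ)\big)dt+\sigma(X_t)dB_t,\qquad\QQ=\operatorname{Law}(X_\cdot),
\end{equation}
with $X_0\sim\lambda$ is identified with a fixed point of $\Phi(\QQ):=\PP^{\beta(\cdot,\cdot,\QQ)}$. We consider the condition
\begin{equation}\label{eq:lip}
|\beta(t,\omega,\QQ)-\beta(t,\omega,\QQ')|\le CW_{p,t}(\QQ,\QQ')\qquad\text{for all }t,\omega,\QQ,\QQ'.
\end{equation}

\begin{theorem}\label{thm:history}
Assume that $\lambda(\DD)>0$. If a mean-field drift satisfies \eqref{eq:lip} with $p=1$, then \eqref{eq:mf} has a unique weak solution. For every $p\in(1,\infty]$ there is a mean-field drift of the form $\beta(t,\omega,\QQ)=g(t,\QQ)v(\omega_t)$, with $g$ scalar, that satisfies \eqref{eq:lip} and for which \eqref{eq:mf} has at least two weak solutions.
\end{theorem}

In a smooth convex domain this drift is also Lipschitz in the position. With a reflecting wall it would have only one solution, by \eqref{eq:reflect}.

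\begin{proof}
The case $p=1$ is the argument of \cite[Proposition 1]{AD}. By \eqref{eq:trivial} and \eqref{eq:entropy},
\[
D_t(\Phi(\QQ),\Phi(\QQ'))^2\le C\int_0^tD_s(\QQ,\QQ')^2ds,
\]
so an iterate of $\Phi$ is a contraction for the complete metric $D_T$.

Condition \eqref{eq:lip} becomes weaker as $p$ increases, so it remains to treat $p\in(1,2]$. Let $b(t):=e^{-1/t^3}$, $b(0):=0$, and let $\QQ_0$ be the law with drift $b(t)v(X_t)$. We claim that for some $t_0\in(0,T]$,
\begin{equation}\label{eq:peano}
W_{p,t}(\QQ_0,\PP)\ge b(t),\qquad0\le t\le t_0.
\end{equation}
Write $\Delta_t:=\QQ_0(\tau>t)-\PP(\tau>t)$. Integration by parts gives
\[
\int_0^tb(u)v(X_u)\cdot dM_u=\int_0^tb'(s)\Big(\int_s^tv(X_u)\cdot dM_u\Big)ds.
\]
Hence, by \eqref{eq:expansion} and \eqref{eq:response}, for small $t$,
\[
\Delta_t\ge\int_0^tb'(s)E\big[1_{\{\tau>s\}}\Xi(X_s,t-s)\big]ds-Cb(t)^2.
\]
Since $\lambda(\DD)>0$, there is a compact subset of $\DD$ in which $X$ stays throughout $[0,T]$ with positive probability. The integrand is nonnegative, so we may keep only $s\le t-t^2$. Lemma~\ref{lem:response} then gives, for small $t$,
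\[
\Delta_t\ge c\,e^{-C/t^2}b(t-t^2)-Cb(t)^2\ge e^{-C'/t^2}b(t).
\]
Also $H_t(\QQ_0|\PP)\le Cb(t)^2\le\Delta_t/6$. Theorem~\ref{thm:main} yields $W_{p,t}(\QQ_0,\PP)^p\ge e^{-C''/t^2}b(t)$. This exceeds $b(t)^p=e^{-(p-1)/t^3}b(t)$ for small $t$, which proves \eqref{eq:peano}.

Now define
\[
g(t,\QQ):=\min\big\{b(t\wedge t_0),\,W_{p,t}(\QQ,\PP)\big\}.
\]
It is nondecreasing in $t$, and the triangle inequality gives \eqref{eq:lip}. Since $g(t,\PP)=0$, the measure $\PP$ is a solution. Let $\QQ_1$ be the law with drift $b(t\wedge t_0)v(X_t)$. It agrees with $\QQ_0$ on $\FF_{t_0}$. By \eqref{eq:peano} and the monotonicity of $W_{p,t}$ in $t$, we have $g(t,\QQ_1)=b(t\wedge t_0)$ for all $t$. Thus $\QQ_1\ne\PP$ is a second solution.
\end{proof}

\subsection{The microscopic approximation}

Assume that $\lambda$ is nonatomic, as in \cite[Theorem 3]{AD}, and that $\lambda(\DD)>0$. Put $y_t:=E[X_t]$ and $V_t:=E[|X_t-y_t|^2]$. The function $V$ is continuous. It is positive on $[0,T]$, since $\lambda$ is nonatomic and $\PP(t)$ has a nonzero absolutely continuous part for $t>0$. For $\eta>0$, consider
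\begin{equation}\label{eq:smooth}
\beta(t,x,\mu):=\frac{\eta}{V_t}\Big|\int z\,\mu(dz)-y_t\Big|^2v(x).
\end{equation}
The crowd enters only through a quadratic function of its current mean. After a cut-off outside a ball containing $\bar\DD$, this drift meets the assumptions of \cite{AD}. The unique solution of the mean-field equation is $\PP$.

Let $X^1,\dots,X^N$ be the coordinates of $\Omega^N$, with martingale parts $M^i$, and put
\[
\xi_t:=\frac1{V_t}\Big|\frac1N\sum_{i=1}^NX^i_t-y_t\Big|^2,\qquad
R^i:=\eta\int_0^\cdot\xi_s\,v(X^i_s)\cdot dM^i_s,\qquad R:=\sum_{i=1}^NR^i.
\]
The $N$-pedestrian system with interaction \eqref{eq:smooth} has law $\PP^N:=\mathcal E_T(R)\,\PP^{\otimes N}$. We denote its first marginal by $\PP^{N,1}$.

\begin{theorem}\label{thm:chaos}
Let $\lambda$ be nonatomic with $\lambda(\DD)>0$, and fix a sufficiently small $\eta>0$. For all large $N$ and all $p\in[1,2]$,
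\[
\frac cN\le D_T(\PP^{N,1},\PP)\le\frac CN,\qquad
\frac{c}{N\log^6N}\le W_{p,T}(\PP^{N,1},\PP)^p\le\frac CN.
\]
\end{theorem}

\begin{proof}
In this proof $E$ refers to $\PP^{\otimes N}$, and $L:=\mathcal E_T(R)$. Hoeffding's inequality gives $E[e^{c_0N\xi_t}]\le2$ for some $c_0>0$ and all $N,t$. Since $\xi$ is bounded,
\[
\langle R\rangle_T\le C\eta^2N\int_0^T\xi_s^2ds\le C\eta^2\int_0^TN\xi_s\,ds.
\]
For small $\eta$, the Cauchy--Schwarz and Jensen inequalities give
\[
E[L^4]=E\big[\mathcal E_T(8R)^{1/2}e^{14\langle R\rangle_T}\big]\le E\big[e^{28\langle R\rangle_T}\big]^{1/2}\le\sqrt2.
\]
Also $E[\langle R\rangle_T]\le C/N$, so $L\to1$ in probability and hence in $L^3$. By H\"older's inequality,
\begin{equation}\label{eq:moments}
\sup_{N,t}E\big[(1+L)(N\xi_t)^q\big]<\infty\qquad\text{for every }q\in[1,\infty).
\end{equation}

Let $\widetilde\PP:=\mathcal E_T(R-R^1)\,\PP^{\otimes N}$. Given $X^1$, its density is the terminal value of an exponential martingale with bounded bracket. The first marginal of $\widetilde\PP$ is therefore $\PP$, and
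\begin{equation}\label{eq:HN}
H_T(\PP^{N,1}|\PP)\le H_T(\PP^N|\widetilde\PP)=\tfrac12E\big[L\langle R^1\rangle_T\big]\le C/N^2.
\end{equation}

Let $\tau^1$ be the first contact time of $X^1$. It\^o's representation theorem for the Brownian motion stopped at $\tau^1$ gives
\[
1_{\{\tau^1>T\}}=E[1_{\{\tau^1>T\}}|X^1_0]+\int_0^T\zeta_s\cdot dM^1_s.
\]
Here $\zeta$ depends only on $X^1$, vanishes after $\tau^1$, and satisfies $E\int_0^T|\zeta_s|^2ds\le1$. By Girsanov's theorem,
\[
N\big(\PP^{N,1}(\tau>T)-\PP(\tau>T)\big)=\eta\,E\Big[L\int_0^TN\xi_s\,v(X^1_s)\cdot\zeta_s\,ds\Big].
\]
The remaining stochastic integral has mean zero under $\PP^N$ because $E[L(\int_0^T|\zeta_s|^2ds)^{1/2}]<\infty$. By H\"older's inequality with exponents $3,6,2$, replacing $L$ by $1$ changes the right-hand side by $o(1)$. Independence gives $E[N\xi_s|X^1]=1+O(1/N)$, uniformly. The right-hand side thus converges to
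\[
\eta\,E\int_0^Tv(X^1_s)\cdot\zeta_s\,ds=\eta\,E\Big[1_{\{\tau^1>T\}}\int_0^Tv(X^1_s)\cdot dM^1_s\Big]=\eta\,\Xi_0>0,
\]
by \eqref{eq:response}, with $\Xi_0$ as in \eqref{eq:Xi0}. So $\Delta\ge c/N$ for $\QQ=\PP^{N,1}$ and $t=T$. All four bounds now follow from \eqref{eq:HN}, \eqref{eq:trivial} and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The slow rate is caused by the wall. Let $\DD$ be convex, replace sticky by ordinary reflection, and compute $y_t$ and $V_t$ for the reflected process. The proof of \eqref{eq:moments} is unchanged. Comparing the first particle with a driftless one through \eqref{eq:reflect} then gives $W_{p,T}(\PP^{N,1},\PP)\le C_p/N$ for every $p<\infty$.
\end{remark}

\section{Example: the cross-section of a corridor}\label{sec:corridor}

The drifts in \cite{AD} depend on $\QQ$ only through $\QQ(t)$. For this class we determine the threshold when $\DD=(-1,1)$, which describes the motion across a straight corridor.

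In this case \eqref{eq:sde} is a regular diffusion whose speed measure is proportional to $\mathsf s:=dx+\gamma(\delta_{-1}+\delta_1)$. It has a positive, symmetric and jointly continuous transition density $q_t(x,y)$ with respect to $\mathsf s$ \cite[Section 4.11]{IM}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:diag}
q_t(y,y)=\int q_{t/2}(y,z)^2\,\mathsf s(dz)\ge\frac1{2+2\gamma},\qquad t>0,\ y\in[-1,1].
\end{equation}
Unlike path laws, marginals depend on the drift in a Lipschitz way.

\begin{lemma}\label{lem:marginal}
Let $\DD=(-1,1)$ and $1<p<\infty$. Let $\beta,\beta'$ be progressively measurable and bounded by $K$, with $|\beta_s-\beta'_s|\le\ell(s)$ for a deterministic $\ell$. Then
\[
W_p\big(\PP^\beta(t),\PP^{\beta'}(t)\big)^2\le C\int_0^t\ell(s)^2ds,\qquad t\le T,
\]
where $C$ depends only on $p$, $K$, $\gamma$ and $T$.
\end{lemma}

\begin{proof}
By the convexity of $W_p^p$, we may assume that $\lambda=\delta_x$. Fix $t>0$, and put $q:=q_t(x,\cdot)$ and $\nu:=\PP(t)=q\,\mathsf s$. Let $\tau_y$ be the hitting time of $y$. For $x<y<1$, the strong Markov property and \eqref{eq:diag} give
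\begin{equation}\label{eq:cheeger}
q(y)=E\big[q_{t-\tau_y}(y,y)1_{\{\tau_y<t\}}\big]\ge c\,\PP(\tau_y<t)\ge c\,\nu((y,1]).
\end{equation}
In the same way, $q(y)\ge c\,\nu([-1,y))$ for $-1<y<x$.

The two marginals are $w_0\nu$ and $w_1\nu$, where $w_0(X_t)=E[L^\beta_t|X_t]$ and $w_1(X_t)=E[L^{\beta'}_t|X_t]$. The likelihoods have bounded moments of every positive and negative order. By Jensen's inequality, the same holds under $\nu$ for $w_\theta:=(1-\theta)w_0+\theta w_1$, uniformly in $\theta\in[0,1]$. The bound $|e^u-e^{u'}|\le(e^u+e^{u'})|u-u'|$ and the Burkholder--Davis--Gundy inequality give
\[
\|w_1-w_0\|_{L^{2p}(\nu)}^2\le\|L^{\beta'}_t-L^\beta_t\|_{L^{2p}(\PP)}^2\le C\int_0^t\ell(s)^2ds.
\]

As in \cite{Peyre}, we transport along the linear interpolation. Put
\[
\Psi(y):=\int_{(y,1]}(w_1-w_0)\,d\nu=-\int_{[-1,y]}(w_1-w_0)\,d\nu,\qquad y\in\DD.
\]
For smooth $\varphi$ we have $\int\varphi\,(w_1-w_0)\,d\nu=\int_\DD\varphi'\Psi\,dy$. The curve $\theta\mapsto w_\theta\nu$ therefore solves the continuity equation with velocity $\Psi/(qw_\theta)$ in $\DD$ and $0$ on $\Gamma$. By \eqref{eq:cheeger}, $|\Psi|/q\le C\mathcal M(w_1-w_0)$ almost everywhere, where $\mathcal M$ is the uncentred maximal operator for $\nu$. On the line, $\mathcal M$ is bounded on $L^{2p}(\nu)$ with a constant independent of $\nu$. The $W_p$-length of a curve is at most the integral of the $L^p$ norm of its velocity \cite[Theorem 8.3.1]{AGS}. Hence
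\begin{align*}
W_p(w_0\nu,w_1\nu)^p&\le\sup_\theta\int_\DD|\Psi/q|^pw_\theta^{1-p}d\nu\\
&\le C\|w_1-w_0\|_{L^{2p}(\nu)}^p\sup_\theta\|w_\theta^{1-p}\|_{L^2(\nu)},
\end{align*}
and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:marginal}
Let $\DD=(-1,1)$, and consider mean-field drifts of the form $\beta(t,\omega,\QQ(t))$.
\begin{itemize}
\item[(i)] Suppose that for some $p<\infty$ and all $t,\omega,\mu,\mu'$,
\[
|\beta(t,\omega,\mu)-\beta(t,\omega,\mu')|\le C\big(d_{TV}(\mu,\mu')+W_p(\mu,\mu')\big).
\]
Then \eqref{eq:mf} has a unique weak solution for every initial law.
\item[(ii)] Let $\lambda=\delta_0$. There is a bounded drift $\beta(t,\omega,\mu)=g(t,\mu)\,\omega_t$, with $g(t,\cdot)$ Lipschitz for $W_\infty$ uniformly in $t$, for which \eqref{eq:mf} has at least two weak solutions.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume that $p>1$. Put
\[
\varrho_t(\QQ,\QQ'):=D_t(\QQ,\QQ')+\sup_{s\le t}W_p(\QQ(s),\QQ'(s)).
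\]
The metric $\varrho_T$ is complete by \eqref{eq:trivial}. Lemma~\ref{lem:marginal}, \eqref{eq:trivial} and \eqref{eq:entropy} give $\varrho_t(\Phi(\QQ),\Phi(\QQ'))^2\le C\int_0^t\varrho_s(\QQ,\QQ')^2ds$. Thus an iterate of $\Phi$ is a contraction.

(ii) Let $t\le T\wedge1$ and $m_t:=\PP(X_t\in\Gamma)$. The strong Markov property at $\tau$, together with \eqref{eq:diag} at $y=\pm1$, gives
\begin{equation}\label{eq:mass}
m_t\ge c\,\PP(\tau\le t)\ge c'\sqrt t\,e^{-1/(2t)}.
\end{equation}

We first bound the mass close to the wall. Let $q^\DD_t$ be the density of Brownian motion killed at $\Gamma$. For $s\le t$, symmetry gives $q_s(\pm1,0)=m_s/(2\gamma)\le\PP(\tau\le t)/(2\gamma)$. Decomposing a path from $y$ at its first contact with the wall, we get
\[
q_t(0,y)=q_t(y,0)\le q^\DD_t(y,0)+Cm_t.
\]
If $z:=1-|y|\le t^2$, comparison with the half-line and \eqref{eq:mass} give
\[
q^\DD_t(y,0)\le\frac{e^{-(1-z)^2/(2t)}-e^{-(1+z)^2/(2t)}}{\sqrt{2\pi t}}\le C\sqrt t\,e^{-1/(2t)}\le Cm_t.
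\]
Therefore
\begin{equation}\label{eq:layer}
\PP(|X_t|\ge1-r)\le(1+C_1r)\,m_t,\qquad0\le r\le t^2.
\end{equation}

Next let $\QQ_0$ be the law with drift $s^2X_s$, and let $L$ be its likelihood process. We have $d(X_s^2)=2X_s\,dM_s+O(1)\,ds$. On $\{X_t\in\Gamma\}$, integration by parts gives
\[
L_t\ge1+\log L_t\ge1+\int_0^ts(1-X_s^2)\,ds-Ct^3.
\]
The integral is nonnegative. It is at least $ct^2$ unless $|X|$ reaches $1/2$ before time $t/8$. That event has probability at most $2e^{-1/t}$, which is $o(m_t)$ by \eqref{eq:mass}. Hence $\QQ_0(X_t\in\Gamma)\ge(1+c_1t^2)\,m_t$ for small $t$.

If $W_\infty(\QQ_0(t),\PP(t))\le r$, then $\QQ_0(X_t\in\Gamma)\le\PP(|X_t|\ge1-r)$. Comparing with \eqref{eq:layer}, we find $c_2,t_0>0$ such that $W_\infty(\QQ_0(t),\PP(t))\ge c_2t^2$ for $t\le t_0$. Define
\[
g(t,\mu):=1_{\{t\le t_0\}}\min\big\{t^2,\,W_\infty(\mu,\PP(t))/c_2\big\}.
\]
This function is measurable because $W_\infty$ is weakly lower semicontinuous. Both $\PP$ and the law with drift $1_{\{t\le t_0\}}t^2X_t$ solve \eqref{eq:mf}, and they are different.
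\end{proof}

\section{Conclusion and discussion}

For sticky paths and $1\le p\le2$, the bound $W_{p,T}^p\le CD_T$ is attained, up to a logarithmic factor, by simple drift perturbations. For these perturbations, no coupling does much better than making the two paths identical with the largest possible probability and pairing the rest arbitrarily. The use of total variation in \cite{AD} thus reflects a property of the model. On path space, neither the fixed-point theorem nor a rate of chaos of order $1/N$ extends in general to any Wasserstein distance of order $p>1$.

Three questions remain. We have not optimized the power of the logarithm in Theorem~\ref{thm:main}. For $p>2$, the lower bound $\delta^{1/2}/\log^3(1/\delta)$ on $W_{p,T}(\PP^{\delta v},\PP)$ persists by monotonicity, but we prove no matching upper bound. Finally, Theorem~\ref{thm:marginal} is one-dimensional, because \eqref{eq:cheeger} relies on hitting points. The threshold for marginal interactions in higher dimensions is left open.

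\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AD} A. Aurell and B. Djehiche, \emph{Behavior near walls in the mean-field approach to crowd dynamics}, SIAM J. Appl. Math., 80 (2020). Numbering refers to the arXiv version.

\bibitem{Bass} R. F. Bass, \emph{A stochastic differential equation with a sticky point}, Electron. J. Probab., 19 (2014).

\bibitem{BNP} M. Bergerhausen, P. Nikolaev and D. J. Pr\"omel, \emph{Non-uniqueness for McKean--Vlasov SDEs with H\"older diffusion coefficients}, arXiv:2610.15017.

\bibitem{Bormann} M. Bormann, \emph{Functional inequalities for doubly weighted Brownian motion with sticky-reflecting boundary diffusion}, arXiv:2409.19336.

\bibitem{CMS} J.-B. Casteras, L. Monsaingeon and F. Santambrogio, \emph{Sticky-reflecting diffusion as a Wasserstein gradient flow}, arXiv:2401.16842.

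\bibitem{CTT} L.-J. Cheng, A. Thalmaier and J. Thompson, \emph{Functional inequalities on manifolds with non-convex boundary}, arXiv:1711.04307.

\bibitem{DGW} H. Djellout, A. Guillin and L. Wu, \emph{Transportation cost-information inequalities and applications to random dynamical systems and diffusions}, Ann. Probab., 32 (2004), pp. 2702--2732.

\bibitem{DEGS} A. Durmus, A. Eberle, A. Guillin and K. Schuh, \emph{Sticky nonlinear SDEs and convergence of McKean--Vlasov equations without confinement}, arXiv:2201.07652.

\bibitem{EP} H.-J. Engelbert and G. Peskir, \emph{Stochastic differential equations for sticky Brownian motion}, Stochastics, 86 (2014), pp. 993--1021.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{GM} C. Graham and M. M\'etivier, \emph{System of interacting particles and nonlinear diffusion reflecting in a domain with sticky boundary}, Probab. Theory Related Fields, 82 (1989), pp. 225--240.

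\bibitem{GV} M. Grothaus and R. Vo{\ss}hall, \emph{Stochastic differential equations with sticky reflection and boundary diffusion}, Electron. J. Probab., 22 (2017).

\bibitem{IM} K. It\^o and H. P. McKean, \emph{Diffusion Processes and their Sample Paths}, Springer, 1965.

\bibitem{Lacker18} D. Lacker, \emph{On a strong form of propagation of chaos for McKean--Vlasov equations}, Electron. Commun. Probab., 23 (2018).

\bibitem{Lacker23} D. Lacker, \emph{Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions}, Probab. Math. Phys., 4 (2023); arXiv:2105.02983.

\bibitem{PS} S. Pal and A. Sarantsev, \emph{A note on transportation cost inequalities for diffusions with reflections}, Electron. Commun. Probab., 24 (2019); arXiv:1808.02164.

\bibitem{Peyre} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var., 24 (2018), pp. 1489--1501.

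\bibitem{Sznitman} A.-S. Sznitman, \emph{Nonlinear reflecting diffusion process, and the propagation of chaos and fluctuations associated}, J. Funct. Anal., 56 (1984), pp. 311--336.

\bibitem{Tanaka} H. Tanaka, \emph{Stochastic differential equations with reflecting boundary condition in convex regions}, Hiroshima Math. J., 9 (1979), pp. 163--177.

\bibitem{Wang09} F.-Y. Wang, \emph{Transportation-cost inequalities on path space over manifolds with boundary}, arXiv:0908.2891.

\bibitem{Wang25} F.-Y. Wang, \emph{Super and weak Poincar\'e inequalities for sticky-reflected diffusion processes}, arXiv:2508.18846.

\bibitem{Whitney} H. Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J., 1 (1935), pp. 514--517.

\end{thebibliography}

\end{document}
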